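# The Trade-off Between Interference and Power Adaptation in Energy Efficient OFDM and MIMO Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Interfering links which maximize their energy efficiency play a waterfilling game in which the total powers depend on the strategies. Let $\rho<1$ be the spectral radius of the interference matrix and $\alpha$ the Lipschitz constant of this power mapping. Thiran, Stupia and Vandendorpe proved that the Nash equilibrium is unique, and is reached asynchronously, when $\alpha<1-\rho$. This paper studies the largest admissible $\alpha$, in the worst case over networks of any size. For OFDM energy efficiency games, the threshold is exactly $1$ for every $\rho<1$. For MIMO games with an arbitrary Lipschitz power mapping, it is exactly $\sqrt{2(1-\rho^2)/(2-\rho^2)}$. For MIMO energy efficiency games, it lies between these two values, and equals $\sqrt{8(1-\rho)}+O(1-\rho)$ as $\rho\to1$. The sufficient conditions come from new norms in which the best response is a contraction. The converses are games with several equilibria.

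## I. Introduction

Iterative waterfilling lets interfering links share a channel without exchanging messages. When the links maximize their rate, each of them spends a fixed power and only decides how to spread it. When they maximize their Energy Efficiency (EE), the total power reacts to the interference too. A perturbation can then travel through the network in two ways: by changing how the power is spread, and by changing how much is spent.

The contraction analysis of [1] adds these two effects. It therefore leaves almost no room for power adaptation in a network operating near the interference limit of the rate game. Whether this reflects the game or only its analysis is the question addressed here.

### A. Related Works

For the rate game, Scutari, Palomar and Barbarossa interpreted waterfilling as a projection and obtained uniqueness of the Nash Equilibrium (NE) for $\rho<1$ [2], [3]. EE games were studied in [4] for parallel channels and in [5] for MIMO channels. The condition of [5] is not expressed through the power mapping, and is not directly comparable with those below.

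A Lipschitz condition on the power mapping appears in [6, Theorem 3], where the OFDM game is written as a Quasi-Variational Inequality (QVI). Such smallness conditions are studied for abstract QVIs in [7], [8]. Sufficient conditions for asynchronous convergence with moving polyhedral strategy sets are given in [9].

The closest work is [1]. Its Propositions 4–6 give uniqueness and convergence for $\alpha<1-\rho$, in OFDM and MIMO networks alike. Their proofs use nothing about the power mapping except $\alpha$. We are not aware of a better condition in terms of $(\rho,\alpha)$, nor of a converse for $\rho<1$.

### B. Contributions

For $0<\rho<1$, define

$$a(\rho)\triangleq\sqrt{\frac{2(1-\rho^2)}{2-\rho^2}}. \tag{1}$$

The *threshold* of a class of games is the supremum of the $\alpha$ which guarantee a unique NE throughout the class, at interference level $\rho$. We obtain three results.

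- **OFDM EE games.** The threshold is $1$. The two effects do not add at all.
- **MIMO games with an arbitrary Lipschitz power mapping.** The threshold is $a(\rho)$. The boundary of the uniqueness region is thus the curve $(2-\alpha^2)(2-\rho^2)=2$.
- **MIMO EE games.** The threshold lies in $[a(\rho),1]$ and equals $\sqrt{8(1-\rho)}+O(1-\rho)$ as $\rho\to1$. We do not determine its exact value at fixed $\rho$.

In each case, the improvement over $1-\rho$ is by an unbounded factor as $\rho\to1$. Our sufficient conditions also ensure the convergence of the asynchronous Iterative WaterFilling Algorithm (IWFA). As a by-product, we find the exact worst-case sensitivity of the NE of the rate game to the power budgets.

### C. Organization

Section II defines the games, and Section III differentiates the Best Response (BR). Section IV contains the uniqueness conditions and the examples with several equilibria. Section V deals with the algorithm. Technical lemmas are gathered in the appendices.

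### D. Notations

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The positive part of a Hermitian matrix $X$ is $X^+$, and $X^-\triangleq(-X)^+$. The entrywise product is $\circ$, the block diagonal sum is $\oplus$, and $e_1$ is the first coordinate vector. Logarithms are natural.

## II. System Model

We use the model of [1]. Each player $q$ of a finite set $\Omega$ selects a covariance matrix in $\mathcal Q_q=\{Q_q\succeq0:\operatorname{Tr}Q_q\le P_q\}$, and $\mathcal Q=\prod_q\mathcal Q_q$. The channel from transmitter $r$ to receiver $q$ is $H_{qr}$, and the noise covariance is $R_{n_q}\succ0$. After the reduction of [1, Section III-A], $H_{qq}$ has full column rank. Let

$$R_{-q}=R_{n_q}+\sum_{r\ne q}H_{qr}Q_rH_{qr}^H,\qquad Y_q(Q)=\left(H_{qq}^HR_{-q}^{-1}H_{qq}\right)^{-1}.$$

In an *OFDM game*, the channels, noise covariances and strategies are square diagonal matrices.

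A *power mapping* is a Lipschitz function $\hat p=(\hat P_q)_q$ from $\mathcal Q$ to $\prod_q(0,P_q]$. It defines the BR

$$\mathrm{BR}_q(Q)=\left(\mu_qI-Y_q(Q)\right)^+,\qquad \mu_q\text{ such that }\operatorname{Tr}\mathrm{BR}_q(Q)=\hat P_q(Q). \tag{2}$$

The NE are the fixed points of BR. At least one exists by Brouwer's theorem. A constant power mapping gives the rate game.

In the *EE game*, player $q$ maximizes $\log\det(I+Y_q^{-1}Q_q)/(\Psi_q+\operatorname{Tr}Q_q)$, where $\Psi_q>0$ is the circuit power. Its BR is (2) with $\hat P_q=\min(P_q,P_q^*)$, where $P_q^*$ is the optimal power without budget constraint [1, Section III-B].

Differentiating $Y_q$ gives

$$dY_q=\sum_{r\ne q}G_{qr}\,dQ_r\,G_{qr}^H,\qquad G_{qr}\triangleq Y_qH_{qq}^HR_{-q}^{-1}H_{qr}. \tag{3}$$

The interference matrix $S$ has entries $S_{qq}=0$ and $S_{qr}=\max_{Q\in\mathcal Q}\|G_{qr}\|^2$. For square direct channels, $G_{qr}=H_{qq}^{-1}H_{qr}$ and $S$ is the matrix of [1]. For tall ones, our maximum runs over all profiles, while that of [1] runs over the full-power ones.

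For a vector $w>0$, let $\|Q\|_{F,w}=\max_q\|Q_q\|_F/w_q$ and $\|p\|_{\infty,w}=\max_q|p_q|/w_q$. A game is *of type* $(\rho,\alpha)$ if, for some $w>0$,

$$Sw\le\rho w,\qquad \|\hat p(Q)-\hat p(Q')\|_{\infty,w}\le\alpha\|Q-Q'\|_{F,w}\quad\forall Q,Q'\in\mathcal Q. \tag{4}$$

The choice made in [1] is the spectral radius of $S$ and its right Perron vector. All our examples satisfy (4) with that choice.

The threshold of a class is the supremum of the $\alpha$ for which all its games of type $(\rho,\alpha)$ have a unique NE. We assume $0<\rho<1$ throughout.

In the proofs we take $w=\mathbf 1$, so that $\sum_rS_{qr}\le\rho$. This is achieved by dividing $Q_q,P_q,\hat P_q,\Psi_q$ and $R_{n_q}$ by $w_q$, and multiplying $H_{qr}$ by $\sqrt{w_r/w_q}$.

## III. Best Response Analysis

### A. Derivative of the Best Response

Fix an orthonormal basis and let $\Pi$ project onto its first $k\ge1$ vectors. Partition Hermitian matrices $Z$ accordingly, with diagonal blocks $Z_{11}$ and $Z_{22}$. Let $M$ be a symmetric matrix with entries in $[0,1]$, equal to $1$ on the first diagonal block and to $0$ on the second. In this basis, set

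$$L(Z)=M\circ Z-\frac{\operatorname{Tr}Z_{11}}{k}\,\Pi .$$

We call $(\Pi,L)$ a *linearization of rank $k$*. It satisfies $\operatorname{Tr}L(Z)=\operatorname{Tr}(\Pi L(Z))=0$ and

$$\|L(Z)\|_F^2\le\|Z\|_F^2-\frac{(\operatorname{Tr}Z_{11})^2}{k}-\|Z_{22}\|_F^2. \tag{5}$$

The next lemma is a form of the classical Daleckii–Krein formula [10, Chapter V]. We include a proof because the positive part is not smooth.

**Lemma 1.** *Let $Q,Q'\in\mathcal Q$, $\Delta=Q'-Q$ and $Q(t)=Q+t\Delta$. The function $\mathrm{BR}_q(Q(t))$ is Lipschitz on $[0,1]$. For almost every $t$, its derivative is*

$$\dot B=L(Z)+\frac uk\Pi,\qquad Z=-\sum_{r\ne q}G_{qr}\Delta_rG_{qr}^H,\qquad u=\frac{d}{dt}\hat P_q(Q(t)), \tag{6}$$

*where $(\Pi,L)$ is a linearization of rank $k$ and $\Pi$ projects onto the range of $\mathrm{BR}_q(Q(t))$. In an OFDM game, the basis consists of coordinate vectors.*

*Proof.* The matrix $Y_q(Q(t))$ is analytic in $t$. By Rellich's theorem [11, Section II.6], it equals $U\operatorname{diag}(y_i)U^H$ with analytic eigenvalues $y_i(t)$ and an analytic unitary $U(t)$. In the OFDM case, take $U=I$.

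The function $\mu\mapsto\sum_i(\mu-y_i)^+$ has slope at least $1$ where it is positive. Hence $\mu_q$, the differences $d_i=\mu_q-y_i$ and the BR are Lipschitz in $t$.

Take $t\in(0,1)$ at which all $d_i$ and $d_i^+$ are differentiable. The derivative of $d_i^+$ is $\dot d_i$ if $d_i>0$. Otherwise it is $0$, since $d_i^+$ is at a minimum. In the basis $U$, the off-diagonal entries of the derivatives of $\mu_qI-Y_q$ and of its positive part are respectively

$$[U^H\dot U]_{ij}(d_j-d_i)\quad\text{and}\quad[U^H\dot U]_{ij}(d_j^+-d_i^+).$$

Thus $\dot B=M\circ(Z+\dot\mu_qI)$. Here $M_{ij}=1$ if $d_i,d_j>0$, $M_{ij}=0$ if $d_i,d_j\le0$, and $M_{ij}=M_{ji}=d_i/(d_i-d_j)$ if $d_i>0\ge d_j$. Taking traces gives $u=\operatorname{Tr}Z_{11}+k\dot\mu_q$, and (6) follows. ∎

### B. The EE Power Mapping

Let $\phi(x)=x-1-\log x$ for $0<x\le1$, and $\phi(x)=0$ for $x\ge1$. We drop the index $q$. By Dinkelbach's criterion [12], the optimal unconstrained EE is $1/\mu^*$ exactly when

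$$\max_{Q\succeq0}\ \left\{\mu^*\log\det(I+Y^{-1}Q)-\operatorname{Tr}Q\right\}=\Psi .$$

The unconstrained response is therefore

$$\Phi(Y)=(\mu^*I-Y)^+,\qquad\text{where}\quad\mu^*\operatorname{Tr}\phi(Y/\mu^*)=\Psi . \tag{7}$$

As $\phi$ is $C^1$, the implicit function theorem shows that $\mu^*$ is a $C^1$ function of $Y$, with

$$d\mu^*=\operatorname{Tr}(W\,dY),\qquad W=\frac{\Gamma}{\log\det(I+\Gamma)},\qquad\Gamma=(\mu^*Y^{-1}-I)^+. \tag{8}$$

In particular, the EE power mapping is Lipschitz. Multiplying $Y$ and $\Psi$ by a common positive factor multiplies the response by that factor.

## IV. Nash Equilibrium Problem

### A. Uniqueness

We look for a convex body which is preserved by all the maps (6), and use it as the unit ball of a norm. This principle goes back to Rota and Strang [13]. The work lies in finding bodies which lose nothing.

#### 1) OFDM Networks

Identify diagonal matrices with vectors. For a set $B$ of subcarriers, let

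$$V_B(x)=\sum_{i<j,\ i,j\in B}(x_i-x_j)^2=|B|\sum_{i\in B}x_i^2-\Big(\sum_{i\in B}x_i\Big)^2,$$

and define the norm

$$\nu(x)=\max\left\{\|x\|,\ \max_{|B|\ge2}\sqrt{\frac{V_B(x)}{|B|-1}}\right\}.$$

It satisfies $\|x\|\le\nu(x)\le\sqrt2\|x\|$.

**Proposition 1** (NE uniqueness for OFDM networks). *In an OFDM game of type $(\rho,\alpha)$, with any power mapping, BR is Lipschitz with constant $\theta=\max(\rho,\alpha)$ for the norm $\max_q\nu(Q_q)/w_q$. Hence the NE is unique if $\alpha<1$.*

*Proof.* If $x$ vanishes outside a set $A$, then

$$V_B(x)\le V_{B\cap A}(x)+|B\setminus A|\,\|x\|^2,$$

and $V_B(x)=0$ when $B\cap A$ is empty. For such an $x$, it follows that $\nu(x)\le1$ as soon as

$$\|x\|\le1\quad\text{and}\quad V_B(x)\le|B|-1\ \text{ for all nonempty }B\subseteq A. \tag{9}$$

We apply this criterion twice.

First, setting some coordinates of a vector to zero does not increase $\nu$. By convexity, neither does multiplying the coordinates by numbers in $[0,1]$. With $\delta=\max_r\nu(\Delta_r)$, the quantities in (6) thus satisfy $\nu(Z)\le\rho\delta$ and $|u|\le\alpha\delta$.

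Second, let $\nu(z)\le1$ and $|u|\le1$, and consider $x=L(z)+u\Pi/k$. Let $A$ be the set of the $k$ active subcarriers. The vector $x$ vanishes outside $A$ and differs from $z$ by a constant on $A$. So $V_B(x)=V_B(z)$ for $B\subseteq A$. Since the coordinates of $x$ sum to $u$,

$$\|x\|^2=\frac{V_A(z)+u^2}{k}\le\frac{(k-1)+1}{k}=1 .$$

Thus (9) holds and $\nu(x)\le1$.

By homogeneity, $\nu(\dot B)\le\max(\nu(Z),|u|)\le\theta\delta$. Integrating over $t$ concludes the proof. ∎

#### 2) MIMO Networks

In a MIMO network, the two terms of (6) are orthogonal, which already suggests the condition $\alpha^2+\rho^2<1$. More is true. A change of power creates a perturbation with nonzero trace, and the next player cannot remove this trace without losing part of the perturbation. Lemma 2 in Appendix A quantifies the loss, and Lemma 3 turns it into an invariant set.

**Proposition 2** (NE uniqueness for MIMO networks). *Consider a game of type $(\rho,\alpha)$, and assume that either*

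*i) $\alpha<a(\rho)$, the power mapping being arbitrary; or*

*ii) the game is an EE game, $\rho\ge0.98$ and $\alpha<\sqrt2\,a(\rho)$.*

*Then BR is a contraction in a block-maximum norm, with a modulus $\theta<1$ depending only on $(\rho,\alpha)$. In particular, the NE is unique.*

*Proof.* Let $m=1$ in case i) and $m=2$ in case ii). For $\theta\in(\rho,1)$, set

$$s=\frac\rho\theta,\qquad E=\frac1{2m(1-s^2)},\qquad\Lambda=\sqrt{E+\frac1{2m}}=\frac1{\sqrt m\,a(s)}. \tag{10}$$

As $\theta\to1$, $\alpha\Lambda$ tends to $\alpha/(\sqrt m\,a(\rho))<1$. We may therefore fix $\theta$ with $\alpha\Lambda\le\theta$.

In each dimension, let $\mathcal K$ be the closed convex hull of the set $\mathcal A$ of Lemma 3. It is symmetric and lies between the Frobenius balls of radii $\sqrt E$ and $\Lambda$. Hence it is the unit ball of a norm, again denoted by $\nu$.

Take distinct interior profiles $Q,Q'$ and let $\delta=\max_r\nu(\Delta_r)$. In (6), $|u|\le\alpha\Lambda\delta\le\theta\delta$. Choose a probability vector $\pi$ with $\rho\pi_r\ge S_{qr}$. For $r\ne q$, write $G_{qr}=\sqrt{\rho\pi_r}\,C_r$ with $\|C_r\|\le1$, and let $C_q=0$. Then

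$$\frac{\dot B}{\theta\delta}=\sum_r\pi_r\left[sL\Big(C_r\frac{-\Delta_r}{\delta}C_r^H\Big)+\frac{u}{\theta\delta}\,\frac{\Pi}{k}\right].$$

If $k\ge m$, each bracket lies in $\mathcal K$ by Lemma 3 and convexity. So $\nu(\dot B)\le\theta\delta$.

It remains to treat $k=1$ in case ii). Since $a$ is decreasing, $\alpha<\sqrt2\,a(0.98)<0.391<2\rho/5$. Lemma 4 in Appendix B then gives $\|\dot B\|_F\le\rho\Lambda\delta=\theta\delta\,s\Lambda$. Moreover,

$$s^2\Lambda^2=E-\frac{1-s^2}{2m}\le E,$$

so that $\nu(\dot B)\le\theta\delta$ again.

Integrating, $\nu(\mathrm{BR}_q(Q')-\mathrm{BR}_q(Q))\le\theta\delta$. This extends to all profiles by continuity. ∎

### B. Multiplicity

#### 1) Arbitrary Power Mappings

**Proposition 3** (Tightness for MIMO networks). *For every $\alpha>a(\rho)$, some game of type $(\rho,\alpha)$ with two players and $2\times2$ channels has at least two NE. In this game, the power of each player depends only on the strategy of the other.*

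*Proof.* For $p\in\mathbb R$ and $\zeta\in\mathbb C$, let

$$T(p,\zeta)=\frac12\begin{bmatrix}p+\operatorname{Re}\zeta&\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&p-\operatorname{Re}\zeta\end{bmatrix}.$$

Its eigenvalues are $(p\pm|\zeta|)/2$, so $\|T(p,\zeta)\|_F^2=(p^2+|\zeta|^2)/2$. For each $|\omega|=1$, there is a plane rotation $O$ such that $OT(p,\zeta)O^T=T(p,\omega\zeta)$ for all $p,\zeta$. If $Y=T(\tau,-v)$ and $0<p\le|v|$, waterfilling with power $p$ yields $T(p,pv/|v|)$.

For a small $\beta>0$, set

$$p'=\cos\beta-\frac{\sqrt{1-\rho^2}}{\rho}\sin\beta,\qquad\zeta'=p'e^{i\beta},\qquad v'=e^{i\beta}\cos\beta .$$

Then $|v'-1|=\sin\beta$ and $|\zeta'-1|=(\sin\beta)/\rho$. Hence $v'-1=-\rho\omega(\zeta'-1)$ for some $|\omega|=1$. Give both players the budget $1$, the direct channel $I$, the cross channel $\sqrt\rho\,O$ and the noise covariance $T(3,-1-\rho\omega)\succ0$.

Let $A=T(1,1)$ and $A'=T(p',\zeta')$. Against $A$, a player sees $Y=T(3+\rho,-1)$, and waterfilling with power $1$ returns $A$. Against $A'$, it sees $Y=T(3+\rho p',-v')$, and waterfilling with power $p'$ returns $A'$. Both $(A,A)$ and $(A',A')$ are thus NE for the power mapping

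$$\hat P_q(Q)=1-(1-p')\min\left(1,\frac{\|Q_{3-q}-A\|_F}{\|A'-A\|_F}\right),\qquad q=1,2.$$

Its Lipschitz constant is at most

$$\frac{1-p'}{\|A'-A\|_F}=\sqrt{\frac{2d^2}{1+d^2}},\qquad d\triangleq\frac{1-p'}{|\zeta'-1|}=\sqrt{1-\rho^2}+\rho\tan\frac\beta2 .$$

This tends to $a(\rho)$ as $\beta\to0$. ∎

#### 2) EE Games in OFDM Networks

In an EE game, the power mapping is imposed by (7), and its slope must be controlled on the whole strategy set. We arrange the players in a ring with rapidly increasing power scales, so that all players but one respond almost linearly.

A *stage* is a pair $(G,Y^\circ)$ with $\|G\|^2=\rho$ and $Y^\circ=\operatorname{diag}(y_i)\succ0$, where $k\ge1$ of the $y_i$ are smaller than $1$ and none equals $1$. Its circuit power is $\Psi^\circ=\operatorname{Tr}\phi(Y^\circ)$, so that $\mu^*=1$ in (7). The response $\Phi$ is $C^1$ near $Y^\circ$. By (8) and the computation in Lemma 1, its derivative in the direction $-Z$ is

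$$J(Z)=M\circ\big(Z-\operatorname{Tr}(WZ)\,I\big), \tag{11}$$

where $M_{ij}=(1-y_i)/(y_j-y_i)$ for $y_i<1<y_j$. Moreover, $\operatorname{Tr}J(Z)=\operatorname{Tr}(KZ)$ with $K\triangleq\Pi-kW$.

Given stages $1,\dots,N$ of compatible sizes, define

$$X_0=\operatorname{diag}(1,-1),\qquad X_j=J_j(-G_jX_{j-1}G_j^H).$$

Lemma 5 in Appendix C builds an EE game of type $(\rho,\alpha)$ with at least three NE whenever

$$\max_j\|G_j^HK_jG_j\|_F<\alpha\qquad\text{and}\qquad\rho\,[X_N]_{11}<-2 . \tag{12}$$

**Proposition 4** (Tightness for OFDM networks). *For every $\alpha>1$, some OFDM EE game of type $(\rho,\alpha)$ with two subcarriers has at least three NE. The same holds for a MIMO EE game with $2\times2$ channels.*

*Proof.* As first stage, take $G_1=\sqrt\rho\,I$ and $Y_1^\circ=I/(1+\delta)$ with $\delta>0$. Then $W_1$ is a multiple of $I$, so $X_1=-\rho X_0$. Also, $K_1=(1-\delta/\log(1+\delta))I$ tends to $0$ with $\delta$.

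For $j\ge2$, take $G_j=\sqrt\rho\operatorname{diag}(1,0)$ and $Y_j^\circ=\operatorname{diag}(1/(1+\gamma),2)$. With

$$g=\rho\left(\frac{\gamma}{\log(1+\gamma)}-1\right),$$

(11) gives $[X_j]_{11}=g[X_{j-1}]_{11}$ and $\|G_j^HK_jG_j\|_F=g$. Choose $\gamma>0$ such that $1<g<\alpha$. As $[X_N]_{11}=-\rho g^{N-1}$, (12) holds for small $\delta$ and large $N$. ∎

#### 3) EE Games in MIMO Networks

For $\lambda>1$, let $\eta$ be the positive root of $2\eta^2=\lambda(\lambda-1)(1+\lambda+3\eta)$, and set

$$b=\lambda+3\eta,\qquad h(\lambda)=\frac{2\lambda b-1-b+\eta}{1+b-\eta}>0 . \tag{13}$$

The inequality $h(\lambda)<1$ is equivalent to $(\lambda-1)b+\eta<1$. It holds for $\lambda\le1.021$, because then $\eta<0.2$.

**Proposition 5** (Multiple NE with a slowly varying EE power). *Let $\rho\ge0.98$ and $\alpha>\sqrt2\,\rho\,h(1/\rho)$. Some EE game of type $(\rho,\alpha)$, with identity direct channels and at most three antennas per terminal, has at least three NE.*

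*Proof.* By continuity, choose $\lambda>1/\rho$ such that $h=h(\lambda)$ satisfies $h<1$ and $\sqrt2\rho h<\alpha$. All stages use

$$Y^\circ=\operatorname{diag}\left(\frac1{1+\delta(1-h)},\ \frac1{1+\delta(1+h)},\ 1+\delta^2\right).$$

This corresponds to two weak streams and a third one which is almost active. As $\delta\downarrow0$,

$$W\to\tfrac12\operatorname{diag}(1-h,1+h,0),\qquad K\to\operatorname{diag}(h,-h,0),$$

and all entries of $M$ tend to $1$, except $M_{33}=0$. Let $\bar W$ and $\bar J$ be the limits of $W$ and $J$.

With $y=\sqrt{\eta(b-\eta)}$, consider

$$Z^\circ=[1]\oplus\begin{bmatrix}\eta-b&y\\y&-\eta\end{bmatrix}.$$

Its eigenvalues are $1$, $-b$ and $0$. By (13), $-\operatorname{Tr}(\bar WZ^\circ)=\lambda b-1$. Therefore

$$\bar J(Z^\circ)=[\lambda b]\oplus\begin{bmatrix}\eta-1+(\lambda-1)b&y\\y&0\end{bmatrix}.$$

Since $y^2=\lambda\eta+2\eta^2$, the characteristic polynomial of the second block, evaluated at $-\lambda$, is

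$$\lambda^2+\lambda\big(\eta-1+(\lambda-1)b\big)-y^2=\lambda(\lambda-1)(1+b)-2\eta^2=0 .$$

Hence $-\bar J(Z^\circ)$ has $\lambda$ and $-\lambda b$ among its eigenvalues. Let $f_+,f_-$ be unit eigenvectors of $Z^\circ$ for $1$ and $-b$. In an orthonormal eigenbasis of $-\bar J(Z^\circ)$, let $C$ send the eigenvectors for $\lambda$ and $-\lambda b$ to $f_+$ and $f_-$, and the third one to $0$. Then $\|C\|=1$ and

$$-C\bar J(Z^\circ)C^H=\lambda Z^\circ .$$

Take $G_1=\sqrt\rho\,[\,f_+/\sqrt b,\ f_-\,]$ and $G_j=\sqrt\rho\,C$ for $j\ge2$. As $b>1$, all these matrices have squared norm $\rho$. Moreover, $G_1X_0G_1^H=(\rho/b)Z^\circ$. With $\bar J$ in place of $J$, the recursion gives

$$X_N=-\frac\rho b(\rho\lambda)^{N-1}\bar J(Z^\circ),\qquad[X_N]_{11}=-(\rho\lambda)^N .$$

Fix $N$ with $\rho(\rho\lambda)^N>2$. We also have $\|G_j^HKG_j\|_F\le\rho\|K\|_F$, which tends to $\sqrt2\rho h<\alpha$. By continuity, (12) holds for small $\delta>0$. ∎

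### C. Comparison of the Thresholds

**Corollary 1.** *The threshold is $1$ for OFDM EE games and $a(\rho)$ for MIMO games with arbitrary power mappings. The threshold $\alpha_E(\rho)$ of MIMO EE games satisfies $a(\rho)\le\alpha_E(\rho)\le1$ and*

$$\sqrt2\,a(\rho)\le\alpha_E(\rho)\le\sqrt2\,\rho\,h(1/\rho)\qquad\text{for }\rho\ge0.98 . \tag{14}$$

*Consequently, $\alpha_E(\rho)=\sqrt{8(1-\rho)}+O(1-\rho)$ as $\rho\to1$.*

*Proof.* The bounds are Propositions 1–5. For $\lambda=1+\epsilon$, we have $\eta=\sqrt\epsilon+O(\epsilon)$, and (13) gives $h(\lambda)=2\sqrt\epsilon+O(\epsilon)$. Both sides of (14) thus have the stated expansion. ∎

| $\rho$ | Condition of [1] | OFDM, EE | MIMO, any power mapping | MIMO, EE |
|---|---|---|---|---|
| 0.5 | 0.5 | 1 | 0.926 | in $[0.925,1]$ |
| 0.9 | 0.1 | 1 | 0.565 | in $[0.565,1]$ |
| 0.99 | 0.01 | 1 | 0.198 | in $[0.279,0.298]$ |
| 0.999 | 0.001 | 1 | 0.063 | in $[0.089,0.091]$ |

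These results call for three comments.

- **OFDM and MIMO differ.** In an OFDM network, a change of power shifts all active subcarriers equally and leaves their differences unchanged. In a MIMO network, the beams can also rotate, and successive changes of power accumulate in this rotation.
- **The converses also limit the QVI framework.** In all our examples, $S$ is $\rho$ times a cyclic permutation matrix and each power depends only on the preceding player. The power mapping is then also $\alpha$-Lipschitz in the Euclidean norms of [1, Proposition 3]. No uniqueness theorem based only on $S$ and that constant can exceed our upper bounds for these matrices.
- **The results are worst-case.** The EE examples use many players with very unequal powers. Small or homogeneous networks may tolerate a larger $\alpha$.

### D. Back to the Rate Game

**Corollary 2.** *Assume $Sw\le\rho w$. Let $Q,Q'$ be the NE of the rate game for two budget vectors $p,p'\in\prod_q(0,P_q]$. Then*

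$$\|Q-Q'\|_{F,w}\le\kappa\,\|p-p'\|_{\infty,w},$$

*with $\kappa=1$ for OFDM networks and $\kappa=1/a(\rho)$ for MIMO networks. Both constants are optimal.*

*Proof.* If the inequality failed, the power mapping

$$\hat p(X)=p+\min\left(1,\frac{\|X-Q\|_{F,w}}{\|Q'-Q\|_{F,w}}\right)(p'-p)$$

would have a Lipschitz constant below $1/\kappa$, with both $Q$ and $Q'$ as NE. This contradicts Proposition 1 or 2. Optimality follows from a single subcarrier in the OFDM case, and from the profiles of Proposition 3 in the MIMO case. ∎

The triangle inequality would only give $\kappa=1/(1-\rho)$. In the norm $\|\cdot\|_{F,w}$, an OFDM network never amplifies a budget error, however close $\rho$ is to $1$.

## V. Iterative Algorithm

In the asynchronous IWFA of [1], a player which updates at time $t$ plays, from time $t+1$, its BR to possibly outdated strategies.

**Proposition 6** (Convergence of the IWFA). *Assume the hypotheses of Proposition 1 with $\alpha<1$, or those of Proposition 2. If every player updates infinitely often and the time stamps of the strategies used tend to infinity, the IWFA converges to the NE. If every player updates in any $D$ consecutive slots and the delays are at most $D$, then*

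$$\|Q^{(t)}-Q^{\rm NE}\|_{F,w}\le\sqrt2\;\theta^{\lfloor t/(2D)\rfloor}\,\|Q^{(0)}-Q^{\rm NE}\|_{F,w}.$$

*Proof.* We follow the standard argument of [14, Section 6.2], measuring errors in the block-maximum norm for which BR is a contraction. The error never exceeds its initial value. Suppose it is at most $\epsilon$ from time $t_0$ on. Eventually, all updates use only strategies dated $t_0$ or later. Once every player has made such an update, the error stays at most $\theta\epsilon$. Under the second assumption, this happens by time $t_0+2D$.

Finally, each unit ball lies between two Frobenius balls whose radii have ratio at most $\sqrt2$. In Proposition 2, this follows from $\Lambda^2/E=2-s^2$. ∎

## VI. Conclusion

The condition $\alpha+\rho<1$ can be replaced by $\max(\alpha,\rho)<1$ in OFDM networks, and by $\alpha<a(\rho)$ in MIMO networks. The first threshold is tight for EE games, and the second is tight for arbitrary power mappings. For MIMO EE games, the structure of the power mapping gains exactly a further factor $\sqrt2$ as $\rho\to1$. The exact value of $\alpha_E(\rho)$ at fixed $\rho$ remains open. As in [1], $\alpha$ is taken as given, and its estimation from the channel parameters is a separate problem.

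## Appendix A: An Invariant Set of Perturbations

**Lemma 2.** *Let $X$ be Hermitian, with at most $k$ positive and at most $k$ negative eigenvalues. Let $\|C\|\le1$, and let $(\Pi,L)$ be a linearization of rank $\ell$. Then*

$$\|L(CXC^H)\|_F^2\le\|X\|_F^2-\frac{(\operatorname{Tr}X)^2}{k+\ell}.$$

*Proof.* Replacing $X$ by $-X$ if needed, assume $\operatorname{Tr}X\ge0$. Let $Z=CXC^H$. Denote by $x_i$, $z_i$ and $v_i$ the eigenvalues of $X^+$, $Z^+$ and $(Z_{22})^+$, in decreasing order and padded with zeros.

We have $Z\preceq CX^+C^H$. The nonzero eigenvalues of $CX^+C^H$ are those of $(X^+)^{1/2}C^HC(X^+)^{1/2}\preceq X^+$. Hence $z_i\le x_i$. The same argument shows that $v_i\le z_i$, and that the eigenvalues of $Z^-$ are dominated by those of $X^-$. The numbers $x_i,z_i,v_i$ vanish for $i>k$.

Let $t_i=x_i-z_i+v_i$. Since $0\le v_i\le z_i\le x_i$,

$$t_i^2\le(x_i-z_i)^2+2(x_i-z_i)z_i+v_i^2=x_i^2-z_i^2+v_i^2 .$$

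Together with (5) and $\|Z^-\|_F\le\|X^-\|_F$, this gives

$$\|X\|_F^2-\|L(Z)\|_F^2\ge\sum_{i=1}^kt_i^2+\frac{(\operatorname{Tr}Z_{11})^2}{\ell}. \tag{15}$$

On the other hand, $\operatorname{Tr}Z^-\le\operatorname{Tr}X^-$ and $\operatorname{Tr}Z_{22}\le\sum_iv_i$, so

$$0\le\operatorname{Tr}X\le\sum_{i=1}^k(x_i-z_i)+\operatorname{Tr}Z\le\sum_{i=1}^kt_i+\operatorname{Tr}Z_{11}.$$

By the Cauchy–Schwarz inequality, $(\operatorname{Tr}X)^2$ is at most $k+\ell$ times the right-hand side of (15). ∎

**Lemma 3.** *Let $m\ge1$ and $0<s<1$, with $E$ and $\Lambda$ as in (10). Let $\mathcal A$ be the set of Hermitian matrices $X$, of any size, which satisfy one of the following:*

*a) $\|X\|_F^2\le E$;*

*b) for some integer $k\ge m$, $X$ has at most $k$ positive and at most $k$ negative eigenvalues, $|\operatorname{Tr}X|\le1$, and*

$$\|X\|_F^2-\frac{(\operatorname{Tr}X)^2}{k}\le E-\frac1{2k}.$$

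*Then $\|X\|_F\le\Lambda$ on $\mathcal A$. Moreover, if $X\in\mathcal A$, $\|C\|\le1$, $|u|\le1$ and $(\Pi,L)$ has rank $\ell\ge m$, then*

$$X'=sL(CXC^H)+\frac u\ell\Pi\in\mathcal A .$$

*Proof.* In case b), $\|X\|_F^2\le E+1/(2k)\le\Lambda^2$. The first claim follows.

We show that $X'$ satisfies b) with the integer $\ell$. Its block $X'_{22}$ is zero, so its quadratic form vanishes on a subspace of codimension $\ell$. It thus has at most $\ell$ eigenvalues of each sign. Furthermore, $\operatorname{Tr}X'=u$ and, by orthogonality,

$$\|X'\|_F^2-\frac{u^2}{\ell}=s^2F,\qquad F\triangleq\|L(CXC^H)\|_F^2 .$$

It remains to check that $s^2F\le E-1/(2\ell)$.

Since $s^2E=E-1/(2m)$, this holds whenever $F\le E$. By (5), that covers case a). In case b), Lemma 2 gives

$$F\le E-\frac1{2k}+(\operatorname{Tr}X)^2\left(\frac1k-\frac1{k+\ell}\right)\le E+\frac1{2k}-\frac1{k+\ell}.$$

If $\ell\le k$, then $F\le E$ again. If $\ell>k$, the term added to $E$ is positive, and

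$$s^2F\le E-\frac1{2m}+\frac1{2k}-\frac1{k+\ell}\le E-\frac1{k+\ell}\le E-\frac1{2\ell}.\qquad∎$$

## Appendix B: Single-Stream EE Responses

The example of Proposition 3 uses single-stream responses. For the EE power mapping with small $\alpha$, such responses cannot amplify a perturbation.

**Lemma 4.** *Consider an EE game of type $(\rho,\alpha)$ with $w=\mathbf 1$ and $\alpha\le2\rho/5$. Let $t\in(0,1)$ be such that (6) holds with $k=1$ and $Q(t)$ is interior to $\mathcal Q$. Then $\|\dot B\|_F\le\rho\max_r\|\Delta_r\|_F$.*

*Proof.* Write $\Pi=ff^H$ and $\delta=\max_r\|\Delta_r\|_F$. Let

$$z=f^HZf,\qquad x=(I-\Pi)Zf,\qquad v_r=G_{qr}^Hf,\qquad V=\sum_{r\neq q}\|v_r\|^2 .$$

By (6), $\|\dot B\|_F^2\le u^2+2\|x\|^2$. We first show that

$$u=-cz\quad\text{for some }c\ge0\text{ with }cV\le\alpha. \tag{16}$$

If $P_q^*\ge P_q$ at $Q(t)$, then $\hat P_q$ is at its maximum. So $u=0$, and $c=0$ works.

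Otherwise, $\hat P_q=P_q^*$ near $Q(t)$. As $k=1$, the smallest eigenvalue $y_1$ of $Y_q$ is simple, and $\psi=\mu^*-y_1$ is $C^1$ near $Q(t)$. By (8), $d\psi=c\,f^H\,dY_q\,f$ at $Q(t)$, with $c=\operatorname{Tr}W-1>0$. Moreover, $\hat P_q\ge\psi$ near $Q(t)$, with equality at $Q(t)$. The two functions thus have the same derivative along the segment, which gives $u=-cz$.

Now add $\epsilon v_rv_r^H/\|v_r\|^2$ to each $Q_r(t)$ with $v_r\ne0$. This is feasible for small $\epsilon>0$. By (3), $\psi$ increases by $cV\epsilon+o(\epsilon)$, and $\hat P_q$ increases by at least as much. Then (4) gives $cV\le\alpha$, proving (16).

If $c\le1$, then $\|\dot B\|_F^2\le z^2+2\|x\|^2\le\|Z\|_F^2\le\rho^2\delta^2$. If $c>1$, then $V\le\alpha$ and

$$\|x\|\le\delta\sum_{r\ne q}\|G_{qr}\|\,\|v_r\|\le\delta\sqrt{\rho\alpha}.$$

Since $|u|\le\alpha\delta$, we obtain $\|\dot B\|_F^2\le(\alpha^2+2\rho\alpha)\delta^2\le\frac{24}{25}\rho^2\delta^2$. ∎

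## Appendix C: From Stages to an EE Game

**Lemma 5.** *Let stages $1,\dots,N$ satisfy (12). There is an EE game of type $(\rho,\alpha)$ with players $0,\dots,N$ and at least three NE. Its direct channels are identities, $S$ is $\rho$ times a cyclic permutation matrix, and $w=\mathbf 1$. Player $0$ has two antennas, and player $j\ge1$ has the dimension of $Y_j^\circ$. If all $G_j$ are $2\times2$ diagonal, the same holds for an OFDM game.*

*Proof.* Receiver $j\ge1$ is interfered with only by transmitter $j-1$, through $G_j$. Start from $Q_0^\circ=I_2$ and $P_0=2$. For $j=1,\dots,N$ in turn, choose a scale $c_j>0$ and set

$$Q_j^\circ=c_j\Phi_j(Y_j^\circ),\qquad P_j=2\operatorname{Tr}Q_j^\circ,\qquad\Psi_j=c_j\Psi_j^\circ,\qquad R_{n_j}=c_jY_j^\circ-G_jQ_{j-1}^\circ G_j^H .$$

By homogeneity, the unconstrained response of player $j$ is

$$c_j\,\Phi_j\!\left(Y_j^\circ+c_j^{-1}G_j(Q_{j-1}-Q_{j-1}^\circ)G_j^H\right). \tag{17}$$

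The compact set $\mathcal Q_{j-1}$ is already fixed. As $c_j\to\infty$, the argument of $\Phi_j$ tends to $Y_j^\circ$ uniformly on it, and the gradient of the trace of (17) tends uniformly to $-G_j^HK_jG_j$. We may therefore take $c_j$ so large that $R_{n_j}\succ0$ and that, on all of $\mathcal Q_{j-1}$,

- the trace of (17) is below $P_j$, so (17) is the BR;
- the gradient of this trace has Frobenius norm below $\alpha$, so $\hat P_j$ is $\alpha$-Lipschitz.

This BR maps $Q_{j-1}^\circ$ to $Q_j^\circ$, and its derivative there is $X\mapsto J_j(-G_jXG_j^H)$.

Receiver $0$ is interfered with only by transmitter $N$, through $\sqrt\rho\,e_1e_1^T$. Its noise covariance is $(P_N+1)I_2-\rho[Q_N^\circ]_{11}e_1e_1^T\succ0$. The matrix $Y_0$ ranges over a compact set of positive definite matrices. By (7), $P_0^*\to\infty$ uniformly as $\Psi_0\to\infty$. Choose $\Psi_0$ such that $\hat P_0\equiv2$. The game is then of type $(\rho,\alpha)$, and the BR of player $0$ is $I_2+\xi'X_0$, where $\xi'$ is

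$$-\frac\rho2\,[Q_N-Q_N^\circ]_{11}$$

clipped to $[-1,1]$.

Start from $Q_0=I_2+\xi X_0$ and let players $1,\dots,N,0$ respond in turn. This defines a continuous map $f:\xi\mapsto\xi'$ from $[-1,1]$ to itself, whose fixed points give distinct NE. We have $f(0)=0$ and, by (12), $f'(0)=-\rho[X_N]_{11}/2>1$. Since $f(1)\le1$ and $f(-1)\ge-1$, there are further fixed points in $(0,1]$ and in $[-1,0)$.

If all $G_j$ are diagonal, so are all the matrices above. The three NE then remain NE when the strategies are restricted to be diagonal. ∎
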